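# Sharp large deviations for L-statistics of log-concave samples

Claude

*Autonomous unpublished manuscript*

**Summary:** We give asymptotic equivalents for the Laplace transform, the density and the tails of an L-statistic. They hold for every log-concave underlying density and every score of bounded variation which is $C^2$ up to the two endpoints. They are uniform on compact sets of thresholds inside the domain of the rate function, the central limit zone included. For densities with Gaussian-type tails, slowly growing unbounded scores are also covered. The Bahadur–Rao prefactor can then fail: for normal scores it is multiplied by an explicit power of $\log n$. As an application, we consider two log-concave location-scale families with full support and regular tails. The sign of a single L-statistic discriminates between them with minimax error probability, up to a constant factor.

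## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, and let $F_n$ be their empirical distribution function. Given a score $a\in L_1(0,1)$, not a.e. zero, we consider

$$A_n=\sum_{i=1}^n X_{(i)}\int_{(i-1)/n}^{i/n}a(t)\,dt=T(F_n),\qquad T(H)=\int_0^1aH^{-1}. \tag{1.1}$$

Trimmed means, Gini's mean difference and the normal scores estimator of a standard deviation are of this type.

The large deviations of $A_n$ were studied by Groeneboom, Oosterhoff and Ruymgaart [17], Groeneboom and Shorack [18] and Boistard [6]. Under various tail conditions, they show that the exponential rate is

$$I_0(r)=\inf\{K(H,F):\ aH^{-1}\in L_1,\ T(H)=r\},$$

where $K$ is the Kullback information. This determines $P(A_n\ge r)$ up to a factor $e^{o(n)}$. Gao and Zhao [15] treat moderate deviations, also on the logarithmic scale.

For the sample mean, Bahadur and Ranga Rao [3] give an equivalent of the probability itself. For L-statistics, results with relative error $o(1)$ are known for thresholds tending to $T(F)$; see [24], [4], [1] and [16]. Easton and Ronchetti [14] proposed a saddlepoint approximation built on the first four cumulants. Helmers et al. [20] treated the trimmed mean by conditioning on two order statistics. Bolthausen's Laplace method [7] applies to smooth functionals of $F_n$, assuming that the maximizers of a variational problem are nondegenerate. We know of no result covering all thresholds for a general class of laws and scores.

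The main obstacle is the Laplace transform. For the exponential law it is an explicit product, which Boistard [6, Lemma 3.5] uses in the Gärtner–Ellis theorem. She remarks that the computation seems hard to extend to other laws. We obtain an equivalent of this transform for all log-concave laws, under the conditions on the score stated in Subsection 2.1. For $r>T(F)$ inside the domain of $I_0$, it leads to

$$P(A_n\ge r)\sim\frac{e^{-nI_0(r)}}{\theta\sigma\sqrt{2\pi nD_n}}.$$

The quantities $\theta$, $\sigma$ and $D_n$ are read from two ordinary differential equations. Uniqueness and nondegeneracy are proved, not assumed. The result plays for L-statistics the role which [5] plays for Gaussian quadratic forms.

The tilted law of the order statistics is log-concave on $\mathbb R^n$. On a box containing the typical samples, we compare it with an explicit counting process, through a Riccati transformation as in Cameron and Martin [8]. A dilation inequality of Lovász and Simonovits [21] and Guédon [19] then shows that the complement of the box is negligible. No direct estimate outside the box is needed, which is why unbounded scores can be reached. We do not treat laws which are not log-concave, nor statistics giving a fixed weight to a single order statistic.

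Section 2 contains the main theorem, examples and proofs. Section 3 gives the application to testing. The appendix collects the results that we borrow.

Throughout, $F$ has density $f=e^{-V}$ on an open interval $J$ and zero elsewhere, with $V$ convex. We take $V'$ and $a$ right-continuous. For $t\in(0,1)$ we write $\tau=\min(t,1-t)$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $c,C$ may change from line to line.

## 2 Sharp large deviations under log-concavity

### 2.1 Main result

We assume one of the following conditions.

**(H1)** The score $a$ has bounded variation on $[0,1]$, and is $C^2$ on $[0,\eta]$ and $[1-\eta,1]$ for some $\eta>0$. The log-concave density $f$ is arbitrary.

**(H2)** $J=\mathbb R$, and outside a compact set $V$ is $C^2$ with $0<c\le V''\le C$. The score has locally bounded variation in $(0,1)$, is $C^2$ for small $\tau$, and $\tau|a'|+\tau^2|a''|\to0$ as $\tau\to0$.

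For $\theta\in\mathbb R$, a *$\theta$-profile* is a distribution function $G$ with density $g=fe^p$, where $p$ is locally Lipschitz on $J$ and

$$p'=\theta\,a\circ G\quad\text{a.e. on }J. \tag{2.1}$$

We put $Q=G^{-1}$ and $h=g\circ Q$, so that

$$Q'=1/h,\qquad h'=\theta a-V'(Q). \tag{2.2}$$

To a profile we attach the following linear equation on $(0,1)$, understood in the sense of measures:

$$dy'=\frac{\theta y}{h}\,da,\qquad \lim_{t\to1}\frac{(1-t)y'(t)}{y(t)}=-1. \tag{2.3}$$

We then define

$$\Lambda=\theta T(G)-K(G,F),\qquad D_n=\frac{y(1/n)}{n\,y(1-1/n)},\qquad \sigma^2=\int_0^1\Big(\frac1{y(s)}\int_s^1\frac{ay}{h}\,dt\Big)^2ds.$$

For $\theta=0$ we have $y=1-t$, and $\sigma^2$ is the variance found by Chernoff, Gastwirth and Johns [10].

**Theorem 2.1** *Assume (H1) or (H2). There is an open interval $\Theta\ni0$ with the following properties.*

*(i) For each $\theta\in\Theta$ there is exactly one $\theta$-profile $G_\theta$, and (2.3) has a positive solution, unique up to a factor. The function $r(\theta)=T(G_\theta)$ has derivative $\sigma^2>0$. It maps $\Theta$ onto the interior of the convex hull of $\{I_0<\infty\}$, and $I_0(r(\theta))=K(G_\theta,F)$.*

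*(ii) Uniformly on compact subsets of $\Theta$,*

$$E\,e^{n\theta A_n}\sim D_n^{-1/2}e^{n\Lambda}.$$

*(iii) Let $r=r(\theta)$ and $u=|\theta|\sigma\sqrt n$. With the same uniformity, the density of $A_n$ at $r$ is equivalent to $\sqrt{n/(2\pi\sigma^2D_n)}\,e^{-nI_0(r)}$, and for $\theta\ge0$,*

$$P(A_n\ge r)\sim D_n^{-1/2}\,e^{-nI_0(r)}\,e^{u^2/2}\,(1-\Phi(u)). \tag{2.4}$$

*For $\theta\le0$, the same formula holds for $P(A_n\le r)$.*

*(iv) Under (H1), $D_n$ converges uniformly on compact subsets of $\Theta$ to $D=-y(0+)/y'(1-)$, which is positive, finite and continuous in $\theta$.*

**Remark 2.2** For fixed $\theta>0$, (2.4) is the formula announced in the introduction. Letting $\theta\to0$ covers the whole Cramér zone. Under (H1), if $\sigma_0$ is the value of $\sigma$ at $\theta=0$, $0\le x=o(\sqrt n)$ and $r=T(F)+\sigma_0x/\sqrt n$, then

$$\frac{P(A_n\ge r)}{1-\Phi(x)}\sim e^{x^2/2-nI_0(r)}.$$

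### 2.2 Examples

We write $\overline a(t)=(1-t)^{-1}\int_t^1a$ and $\underline a(t)=t^{-1}\int_0^ta$. Under (H1), both extend continuously to $[0,1]$.

**Example 2.3** *Exponential and uniform laws.*

For the standard exponential law under (H1), we find $y=h=(1-t)(1-\theta\overline a)$. Hence

$$\Lambda=-\int_0^1\log(1-\theta\overline a),\qquad D=\frac{1-\theta\overline a(0)}{1-\theta\overline a(1)}.$$

The first expression is formula (3.2) of [6].

For the uniform law and Gini's score $a=t-\frac12$ (Example 2.9 of [6]), we have $h=\kappa-\theta t(1-t)/2>0$. The constant $\kappa$ is fixed by $\int_0^1 1/h=1$. Then $y=h\int_t^1h^{-2}$ and $D=\kappa^2\int_0^1h^{-2}$.

**Example 2.4** *The trimmed mean.*

Let $a=(1-2\alpha)^{-1}1_{[\alpha,1-\alpha)}$ with $0<\alpha<1/2$, and let $f$ be any log-concave density. The function $y$ is piecewise affine. With $u_1=\theta/((1-2\alpha)h(\alpha))$ and $u_2=\theta/((1-2\alpha)h(1-\alpha))$,

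$$D=1+\alpha(1-\alpha)(u_1-u_2)-\alpha^2(1-2\alpha)u_1u_2.$$

**Example 2.5** *Normal scores.*

Let $F=\Phi$ and $a=\Phi^{-1}$, so that (H2) holds. For $r>0$, the law $N(0,r^2)$ is the profile for $\theta=r-1/r$. Thus $I_0(r)=(r^2-1)/2-\log r$ and $\sigma^2=r^2/(1+r^2)$.

Put $z=\Phi^{-1}(t)$ and $y=\varphi(z)\xi(z)$. Equation (2.3) becomes $\xi''-z\xi'=r^2\xi$, and the required solution is

$$\xi(z)=\int_0^\infty v^{r^2-1}e^{-zv-v^2/2}\,dv.$$

We have $y\sim|z|^{r^2-1}$ as $t\to0$, and $y\sim\Gamma(r^2)(1-t)z^{1-r^2}$ as $t\to1$. Therefore $D_n\sim(2\log n)^{r^2-1}/\Gamma(r^2)$, and for $r>1$,

$$P(A_n\ge r)\sim\frac{\sqrt{(1+r^2)\Gamma(r^2)}}{(r^2-1)\sqrt{2\pi n}}\;(2\log n)^{-(r^2-1)/2}\;r^ne^{-n(r^2-1)/2}.$$

The prefactor is not of order $n^{-1/2}$. This is the large deviations counterpart of the $\log\log n$ centering of de Wet and Venter [13].

### 2.3 Regular profiles

Theorem 2.1 and the result of Section 3 both follow from a more general proposition. Here we only assume that $f$ is log-concave, and that $a$ has locally bounded variation and is $C^2$ for small $\tau$.

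A family of profiles is *regular* if the following holds uniformly over the family. First,

$$(\tau^2|a'|+\tau^3|a''|)/h\to0\quad\text{as }\tau\to0. \tag{2.5}$$

Second, each end of $(0,1)$ is of one of two types:

* **(B)** $a$ has a finite limit at this end, and $h\ge c\tau$ near it;
* **(U)** the corresponding end of $J$ is infinite, and $d\log h/d\log\tau\to1$ there.

Let $G_n$ be $\theta_n$-profiles and $G_\infty$ a $\theta_\infty$-profile. We say that $(G_n)$ *converges regularly* to $G_\infty$ if these profiles form a regular family, $\theta_n\to\theta_\infty$, and $p_n\to p_\infty$ locally uniformly on $J$. At sample size $n$, the symbols $\theta,G,Q,h,y,\Lambda,D_n,\sigma$ refer to $G_n$.

Put $t_i=i/(n+1)$ and

$$v_n(t)=\sqrt{n\tau}\,\min(n\tau,1/\tau)^{0.1},\qquad B_S=\Big\{x\in\mathbb R^n:\ |x_i-Q(t_i)|\le\frac{S\,v_n(t_i)}{n\,h(t_i)}\ \text{ for all }i\Big\}.$$

We also write $B_S$ for the event that the ordered sample lies in this box.

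**Proposition 2.6** *Assume that $(G_n)$ converges regularly to $G_\infty$. Let $\ell_n$ be affine functions on $\mathbb R^n$ such that $\sup_{B_S}|\ell_n|\to0$ for every $S$. Put $L_n=nA_n+\ell_n(X_{(1)},\dots,X_{(n)})$. Then*

$$E\,e^{\theta L_n}\sim D_n^{-1/2}e^{n\Lambda}.$$

*Under the law of the sample tilted by $e^{\theta L_n}$, $F_n$ tends to $G_\infty$ in probability. Under the same law, the density of $(L_n-nT(G))/(\sigma\sqrt n)$ tends to $\varphi$ uniformly, and its moments converge.*

### 2.4 Proofs

Until the end of the proof of Proposition 2.6, all bounds are uniform along a regularly convergent sequence. At an end of type (U), $h/\tau$ is slowly varying. Together with (2.5), this gives for both types

$$1/h\le C\tau^{-1.05},\qquad |a|\le C\tau^{-0.05}. \tag{2.6}$$

In particular, $T(G)$ and $K(G,F)=\int p\,dG$ are finite. We set $d\omega=\theta\,da/h$. Near the ends, $\omega$ has a density $\omega'$, and $m:=\tau^2\omega'\to0$.

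**Lemma 2.7** *(i) We have $|h'|/h\le C/\tau$ on $(0,1)$.*

*(ii) Equation (2.3) has a positive solution, unique up to a factor. For $b=-y'/y-1/(1-t)$, the function $\tau b$ is bounded and tends to $0$ with $\tau$. Moreover,*

$$db=\Big(b^2+\frac{2b}{1-t}\Big)dt-d\omega. \tag{2.7}$$

*With the normalization $y(1/2)=1$, the functions $y,y'$ of $G_n$ converge locally uniformly to those of $G_\infty$.*

**Proof:** (i) Let $\zeta=th'/h$. Since $V$ is convex, (2.2) gives $dh'\le\theta\,da$. Hence $d\zeta\le(\zeta-\zeta^2+1)\,dt/t$ on some interval $(0,t_0)$. The bracket is at most $-\zeta^2/2$ when $|\zeta|\ge3$. If $|\zeta(t)|\ge3$ for some $t<t_0/e$, then $\zeta$ blows up in $[t/e,et]$, backwards or forwards according to its sign. This is impossible. The other end is symmetric, and the bound is clear on compact sets.

(ii) Near $1$, put $s=-\log(1-t)$ and $z=(1-t)b$. Then (2.3) reads

$$dz/ds=z+z^2-m,\qquad z(\infty)=0. \tag{2.8}$$

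Equivalently, $z(s)=\int_s^\infty e^{s-s'}(m-z^2)(s')\,ds'$. On a half-line where $|m|\le1/8$, this is a contraction on $\{|z|\le1/4\}$. Its fixed point satisfies $|z(s)|\le\frac43\sup_{s'\ge s}|m(s')|$. This gives existence and uniqueness near $1$, with $y=(1-t)^{1+o(1)}$. We extend $y$ to $(0,1)$ by the linear equation. The fixed point and the extension depend continuously on the coefficients, which gives the convergence statement.

To prove positivity, consider $w=hy'-h'y$. It satisfies

$$dw=y\,d(V'\circ Q),\qquad (h/y)'=-w/y^2.$$

Let $(t_*,1)$ be the largest interval on which $y>0$. There $w$ is nondecreasing. If $w$ were positive at one point, $h/y$ would become negative near $1$, because $\int^1y^{-2}=\infty$. So $w\le0$ and $y/h$ is nonincreasing. This forces $t_*=0$.

Near $0$, put $s=-\log t$ and $z=-ty'/y$. Then

$$dz/ds=-z-z^2+m. \tag{2.9}$$

Let $0<\delta\le1/4$ and take $s$ so large that $|m|\le\delta/2$. A solution below $-1-\delta$ blows up in finite time. A solution above $-1+\delta$ enters $[-\delta,\delta]$ and stays there. Hence $z\to0$ or $z\to-1$.

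Suppose that $z\to-1$. Then $y=t^{1+o(1)}$, and the argument above, applied at $0$, gives $w\ge0$. So $w\equiv0$, $V$ is affine, and $h$ is proportional to $y$. In particular $h$ vanishes at both ends. But if $V$ is affine, $J$ has a finite end. This end is of type (B), and $g=fe^p$ is bounded away from $0$ near it. This is a contradiction, so $z\to0$.

This limit is uniform in $n$. Indeed, at a fixed large $s$ we have $|z|<\delta$ for $G_\infty$, hence for $G_n$ with $n$ large, and $[-\delta,\delta]$ is invariant. Finally, (2.7) is the Riccati form of (2.3). □

Integrating $-y'/y=b+1/(1-t)$, we obtain

$$\frac{y(t)}{y(s)}\le C\Big(\frac ts\Big)^{0.1}\Big(\frac{1-t}{1-s}\Big)^{0.9}\quad(s\le t),\qquad y(t)^2\int_0^ty^{-2}\le C\tau. \tag{2.10}$$

By (2.6), (2.10) and dominated convergence, $\sigma$ tends to its value for $G_\infty$. This value is finite, and it is positive since $a\ne0$.

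**Proof of Proposition 2.6.** Let $P_0$ be the law of a uniform sample $U_1,\dots,U_n$. Put

$$N_t=\#\{i:U_i\le t\},\qquad Y_t=N_t-nt,\qquad \mathcal I_n=[1/n,1-1/n].$$

We identify the two samples through $X_i=Q(U_i)$. For $S\ge1$, let $E_S$ be the event that $|Y|\le Sv_n$ on $\mathcal I_n$. We will often use that $v_n\le(n\tau)^{0.6}$ and $v_n\le\sqrt n\,\tau^{0.4}$.

*Step 1. An exact identity.* Define

$$\rho_n=-n\int_0^1\Big(\int_t^{N_t/n}(a(s)-a(t))\,ds\Big)\frac{dt}{h(t)}.$$

By Fubini's theorem, justified by (2.6), we have $T(F_n)-T(G)=-\int_J\int_{G(x)}^{F_n(x)}a(s)\,ds\,dx$. Similarly, $\int p\,d(F_n-G)=-\int_Jp'(F_n-G)\,dx$. Therefore

$$n(A_n-T(G))=-\int_0^1\frac{aY}{h}\,dt+\rho_n,\qquad \sum_ip(X_i)-nK(G,F)=-\theta\int_0^1\frac{aY}h\,dt. \tag{2.11}$$

Let $\mu_n$ be the measure on $\{x_1<\dots<x_n\}$ with density $D_n^{1/2}e^{-n\Lambda}e^{\theta L_n}\,n!\prod_if(x_i)$. This density is log-concave. By (2.11),

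$$d\mu_n/dP_0=D_n^{1/2}e^{\theta\rho_n+\theta\ell_n}. \tag{2.12}$$

The first claim of the proposition is that $\mu_n(\mathbb R^n)\to1$.

*Step 2. An approximating law.* Under $P_0$, the process $N$ has intensity $\nu_t=n-Y_{t-}/(1-t)$. Let $\gamma_t$ be $-b(t)Y_{t-}/n$ truncated to $[-\frac12,\frac12]$ for $t\in\mathcal I_n$, and $0$ elsewhere. Let $\tilde P$ be the law under which $N$ has intensity $\nu(1+\gamma)$. Let $M$ be the compensated martingale under $\tilde P$.

Stop at the first time in $\mathcal I_n$ when $|Y|>Sv_n$. Up to that time,

$$|b\,Y_-|/n\le S\,\tau|b|\,(n\tau)^{-0.4}.$$

By Lemma 2.7, this bound tends to $0$ uniformly on $\mathcal I_n$. For large $n$ the truncation is thus inactive, and $dY=(y'/y)Y\,dt-\gamma Y\,dt/(1-t)+dM$. Solving this equation gives

$$Y_t=\frac{y(t)}{y(1/n)}Y_{1/n}+y(t)\int_{1/n}^t\frac{dM}{y}-y(t)\int_{1/n}^t\frac{\gamma_sY_s}{(1-s)y(s)}\,ds. \tag{2.13}$$

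By (2.10), the first term is at most $C(n\tau)^{0.1}|Y_{1/n}|\le Cv_n(t)|Y_{1/n}|$, and $\tilde EY_{1/n}^2\le1$.

For $s\le t$ we have $v_n(s)\le Cv_n(t)(s/t)^{0.4}((1-s)/(1-t))^{0.6}$. With (2.10), this bounds the third term by $CS\sup|\gamma|\,v_n(t)=o(1)v_n(t)$.

For the second term, the intensity is at most $2(1+S)n$ before stopping. Consider the blocks $\Delta_j=\{2^{-j-1}<\tau\le2^{-j}\}$ for $2\le2^j\le n$. On each component of a block, $y$ and $v_n$ vary by a bounded factor. By Doob's inequality and (2.10), the second term exceeds $Sv_n/3$ on $\Delta_j$ before stopping with probability at most $CS^{-1}\min(n2^{-j},2^j)^{-0.2}$. Summing over $j$ gives

$$\limsup_n\tilde P(E_S^c)\le C/S. \tag{2.14}$$

On $[0,1-\eta]$, the martingale $n^{-1/2}\int_{1/n}^tdM/y$ has jumps $O(n^{-0.4})$. By (2.14), its bracket tends in probability to $\int_0^ty_\infty^{-2}$. Rebolledo's theorem and (2.13) now give, under $\tilde P$ and uniformly on compact subsets of $(0,1)$,

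$$\frac{Y_t}{\sqrt n}\Rightarrow y_\infty(t)\int_0^t\frac{dW}{y_\infty}, \tag{2.15}$$

where $W$ is a Brownian motion.

*Step 3. The boxes.* In Steps 3 to 5, constants may depend on $S$, and $n$ is large. By Lemma 2.7(i), $h$ varies by a bounded factor on $[t-\tau/2,t+\tau/2]$. Hence, on $B_S$,

$$|nU_{(i)}-i|\le Cv_n(t_i) \tag{2.16}$$

as soon as $\min(i,n+1-i)$ exceeds some $i_0(S)$. By monotonicity in $i$, (2.16) then holds for all $i$, with a larger constant. Since $Y$ is monotone between its jumps, $B_S\subset E_C$.

We also need a bound on the most extreme observations. We state it at the left end, for a fixed $L\ge1$. On $B_S$,

$$\int_0^{L/n}\frac{|Y|}{h}\,dt\le C\ \ \text{for type (B)},\qquad N_t\le Cnt\ \text{ on }[0,L/n]\ \ \text{for type (U)}. \tag{2.17}$$

For type (B), use $|Y_t|\le nt+C1_{t\ge U_{(1)}}$, $h\ge ct$ and $Q(L/n)-X_{(1)}\le C$. For type (U), we have $Q(t_1)-Q(t_1/R)\sim(\log R)\,t_1/h(t_1)$ for fixed $R>1$. So $U_{(1)}\ge c/n$ on $B_S$, which gives the claim.

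Conversely, suppose that $E_S$ holds and that $U_{(1)}$ and $1-U_{(n)}$ exceed $1/(S^2n)$. Then (2.16) holds, and $U_{(i)}$ and $t_i$ are at comparable distances from $\{0,1\}$. By Lemma 2.7(i), the sample lies in $B_C$. Since $\gamma=0$ outside $\mathcal I_n$, the probability that $E_S$ holds but the condition on the extremes fails is $O(1/S)$. With (2.14), we conclude that

$$\lim_{S\to\infty}\liminf_n\tilde P(B_S)=1. \tag{2.18}$$

*Step 4. The density of $\tilde P$.* By (2.5), (2.7) and Lemma 2.7, there is a sequence $\varepsilon_j\to0$ such that

$$\sup_{\Delta_j}|b|+\int_{\Delta_j}|db|+\int_{\Delta_j}\frac{|da|}h\le2^j\varepsilon_j.$$

For large $j$, we also require $\varepsilon_j$ to bound $\tau^3|a''|/h$ on $\Delta_{j-1}\cup\Delta_j\cup\Delta_{j+1}$. With $k_j=n2^{-j}$,

$$e_n:=\sum_{2\le2^j\le n}\varepsilon_jk_j^{-0.2}\to0.$$

We work on $E_S$, with all integrals taken over $\mathcal I_n$. In $\Delta_j\cap\mathcal I_n$ we have $|Y|\le Ck_j^{0.6}$ and $|b|/n\le\varepsilon_j/k_j$, and $N$ has at most $Ck_j$ jumps. Thus $\int|\gamma|^3dN=O(e_n)$. Since $dN=n\,dt+dY$,

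$$\log\frac{d\tilde P}{dP_0}=\int\log(1+\gamma)\,dN-\int\gamma\nu\,dt=\int\gamma\,dY+\int\frac{\gamma Y}{1-t}\,dt-\frac n2\int\gamma^2dt-\frac12\int\gamma^2dY+O(e_n).$$

We now use $d(Y^2)=2Y_-dY+dN$ and $d(Y^3)=3Y_-^2dY+(3Y_-+1)\,dN$, and integrate by parts. Almost surely, $b$ and $Y$ have no common jump. The boundary terms are $O(e_n)$. So are

$$\frac1n\int|Y|\,|db|,\qquad\frac1{n^2}\int|Y|^3\,|d(b^2)|,\qquad\frac1{n^2}\int b^2(|Y_-|+1)\,dN.$$

It follows that $\int\gamma^2dY=O(e_n)$ and

$$\int\gamma\,dY=\frac1{2n}\int Y^2db+\frac12\int b\,dt+O(e_n).$$

By definition, $\int_{\mathcal I_n}b\,dt=\log D_n+o(1)$. Using (2.7), we get, uniformly on $E_S$,

$$\log\frac{d\tilde P}{dP_0}=\frac12\log D_n-\frac1{2n}\int_{\mathcal I_n}Y^2d\omega+o(1). \tag{2.19}$$

*Step 5. The remainder.* We claim that

$$\rho_n=-\frac1{2n}\int_{\mathcal I_n}Y^2\,\frac{da}h+\delta_n, \tag{2.20}$$

where $\delta_n1_{B_S}$ is bounded and tends to $0$ in $\tilde P$-probability. Fix a small $\eta$ such that $a$ is $C^2$ for $\tau\le2\eta$. Choose $L$ such that, on $B_S$, $|Y|\le n\tau/2$ whenever $n\tau\ge L$. We split both integrals into three zones.

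For $\tau\le L/n$, the quadratic integral is $o(1)$ by (2.5). The contribution to $\rho_n$ is also $o(1)$, as we check at the left end. For type (B), this follows from (2.17), because the oscillation of $a$ on $(0,C/n)$ tends to $0$. For type (U), the inner integral in $\rho_n$ is at most

$$C\int_0^{Ct}s|a'(s)|\,ds=o\Big(\int_0^{Ct}\frac{h(s)}s\,ds\Big)=o(h(t)),$$

by (2.17), (2.5) and the regular variation of $h$.

For $L/n<\tau\le\eta$, we apply Taylor's formula. The error on $\Delta_j$ is at most $C\varepsilon_jk_j^{-0.2}$, so the total error is $O(e_n)$.

For $\tau>\eta$, Fubini's theorem writes the contribution to $\rho_n$ as $-\int\chi_n(s)\,da(s)$, where

$$\chi_n(s)=n\int_\eta^{1-\eta}\Big[(N_t/n-s)_+1_{t<s}+(s-N_t/n)_+1_{t\ge s}\Big]\frac{dt}{h(t)}.$$

On $B_S$, only the points with $|t-s|\le C/\sqrt n$ contribute, so $\chi_n\le C$. The points $s$ within $C/\sqrt n$ of $\eta$ or $1-\eta$ have $|da|$-mass $o(1)$. For the other points, $\chi_n$ vanishes outside $(\eta,1-\eta)$. Inside this interval, (2.15) shows that $Y_t=Y_s+o_{\tilde P}(\sqrt n)$ uniformly for $|t-s|\le C/\sqrt n$. Hence $\chi_n(s)=Y_s^2/(2nh(s))+o_{\tilde P}(1)$ uniformly. The quadratic integral over this zone is bounded on $B_S$. This proves the claim.

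*Step 6. Conclusion.* By (2.12), (2.19) and (2.20), the density $d\mu_n/d\tilde P$ is bounded on $B_S$, and tends there to $1$ in $\tilde P$-probability. So the total variation of $\mu_n-\tilde P$ on $B_S$ tends to $0$, for every $S$.

By (2.18), we may fix $S$ such that $\mu_n(B_S)\ge1/2$ for large $n$. Lemma 4.2 gives, for every $R\ge1$,

$$\frac1{\mu_n(\mathbb R^n)}\ge\frac1{\mu_n(B_{RS})}-\frac4R\ge1-\frac4R-o(1).$$

Hence $\limsup\mu_n(\mathbb R^n)\le1$. With (2.18), this proves that $\mu_n(\mathbb R^n)\to1$ and that $\mu_n-\tilde P\to0$ in total variation.

It remains to find the limit laws under $\tilde P$. The convergence of $F_n$ follows from (2.14). On $B_S$, (2.20) gives $\rho_n=O(n^{0.1})$. By (2.6) and (2.17), the part of $n^{-1/2}\int aY/h$ coming from $\{\tau\le\eta\}$ is $O(\eta^{0.3})+o(1)$ on $B_S$. Therefore (2.11), (2.15) and (2.18) give

$$\frac{L_n-nT(G)}{\sqrt n}\Rightarrow-\int_0^1\frac{a\,y_\infty}{h_\infty}(t)\Big(\int_0^t\frac{dW}{y_\infty}\Big)dt.$$

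This variable is centered normal with variance $\sigma_\infty^2$. The tilted law is log-concave and $L_n$ is affine, so Proposition 4.1 completes the proof. □

**Proof of Theorem 2.1.** Under (H2), let $\Theta=\mathbb R$. Under (H1), let

$$\Theta=\{\theta:\ \theta\overline a<V'(+\infty)\ \text{ and }\ \theta\underline a>V'(-\infty)\ \text{ on }[0,1]\}.$$

Here $V'(\pm\infty)=\pm\infty$ if $J$ is bounded on that side. In Steps 1 to 3, $\theta$ ranges over a compact subset of $\Theta$. We argue at the right end, the left one being symmetric.

*Step 1. Existence and compactness.* Restrict $f$ to $(-R,R)$ and truncate $a$ at $\pm R$. Fix $x_0\in J$, and let $G^p$ be the law with density proportional to $fe^p$ on $J\cap(-R,R)$. The map $p\mapsto\theta\int_{x_0}^{\cdot}a(G^p)$ preserves the compact convex set of $|\theta|R$-Lipschitz functions vanishing at $x_0$. It is continuous, since $G^p$ is strictly increasing and $a$ has countably many discontinuities. By Schauder's theorem, the truncated problem has a profile.

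Consider now any profile, truncated or not. Let $\lambda=g/(1-G)$ be its hazard rate. Integrating (2.2) and using $h\ge0$ gives

$$\lambda(x)\ge V'(x)-\theta\overline a(G(x)). \tag{2.21}$$

Under (H1), if $J$ is unbounded above, then $\lambda\ge c$ beyond a fixed point. So the profiles are tight. Moreover, the functions $p$ are uniformly Lipschitz.

Under (H2), $\lambda(x)\ge1$ as long as $1-G(x)\ge\delta$ and $x\ge x_\delta$. So the profiles are again tight. Put $s=-\log(1-G)$, so that $s'=\lambda$. To the right of the median, on any bounded interval,

$$(\log\lambda)'=\lambda+\theta a(G)-V'\ge\lambda-C(1+s).$$

Suppose that $\lambda\ge(2C+4)(2+s)$ at some point. This inequality then persists and $\lambda'\ge\lambda^2/2$, so $\lambda$ blows up within distance $1$. This is impossible when $R$ is large. By Gronwall's lemma, $s$ is thus locally bounded. So $G$ stays away from $0$ and $1$ on bounded sets, and the functions $p$ are uniformly Lipschitz there.

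In both cases, tightness and $\int fe^p=1$ bound $p(x_0)$. Hence the functions $p$ form a relatively compact family for local uniform convergence, and (2.1) passes to the limit. Letting $R\to\infty$ gives a $\theta$-profile.

*Step 2. Regularity.* Under (H1), we have $\lambda\ge c$ near an infinite end. Near a finite end $p$ is bounded, so $\lambda$ is comparable to $f/(1-F)$, which is nondecreasing by log-concavity. Thus $h\ge c\tau$, both ends are of type (B), and (2.5) holds.

If $J$ is unbounded above, then $h(1-)$ exists by (2.2). It is zero because $\int^11/h=\infty$. Hence

$$h(t)=\int_t^1(V'(Q)-\theta a). \tag{2.22}$$

Under (H2), regard $\lambda=h/(1-t)$ as a function of $s$. Since $da/ds\to0$, (2.22) gives, as $s\to\infty$,

$$\frac{d\lambda}{ds}=\int_0^\infty e^{-v}\,\frac{V''(Q)}{\lambda}(s+v)\,dv+o(1).$$

Fix $L$ and $R$, and suppose that $\lambda(s)\le L$ for a large $s$. Since $d\lambda/ds\ge-o(1)$, we have $\lambda\le L+1$ on $[s-R,s]$. Then $d\lambda/ds\ge c/(L+1)$ on $[s-R,s-1]$, which is absurd for $R$ large. So $\lambda\to\infty$ uniformly, and then $d\lambda/ds\to0$. This gives (2.5). It also gives type (U), because $d\log h/d\log\tau=1-\lambda^{-1}d\lambda/ds$.

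*Step 3. Proof of (ii), (iii) and (iv).* By Proposition 2.6, any $\theta$-profile is the limit of $F_n$ under the tilted law. So the profile is unique. By Steps 1 and 2, $\theta_n\to\theta$ implies that $G_{\theta_n}$ converges regularly to $G_\theta$. The conclusions of Proposition 2.6 therefore hold uniformly on compact subsets of $\Theta$. This proves (ii).

Let $\varphi_n$ be the tilted density of $\sqrt n(A_n-r)/\sigma$. For $\theta\ge0$,

$$P(A_n\ge r)=e^{-n\theta r}\,E e^{n\theta A_n}\int_0^\infty e^{-uz}\varphi_n(z)\,dz.$$

We may replace $\varphi_n$ by $\varphi$ with relative error $o(1)$, uniformly in $u\ge0$. For $u\ge1$ we use uniform convergence, and for $u\le1$ convergence in $L_1$. The lower tail and the density are treated in the same way. Since $\theta r-\Lambda=K(G_\theta,F)$, statement (iii) will follow from (i).

Under (H1), $m=O(\tau)$. Equations (2.8) and (2.9) then give $z=O(\tau^{1/2})$, so $|b|\le C\tau^{-1/2}$. Thus $\log D_n\to\int_0^1b=\log D$ uniformly, and the limit is continuous in $\theta$. This proves (iv).

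*Step 4. Proof of (i).* The derivative in $\theta$ of the tilted mean of $A_n$ is $n$ times its tilted variance. Passing to the limit gives $r'=\sigma^2$.

Let $K(H,F)<\infty$, and suppose first that $H$ has compact support. Jensen's inequality gives $\log Ee^{n\theta A_n}\ge n\theta E_HA_n-nK(H,F)$. Hence

$$\theta r(\theta)-K(G_\theta,F)\ge\theta T(H)-K(H,F). \tag{2.23}$$

This extends to every $H$ with $aH^{-1}\in L_1$, by conditioning $H$ between its quantiles of orders $\delta$ and $1-\delta$ and using dominated convergence. It follows that $I_0(r(\theta))=K(G_\theta,F)$.

It remains to find the range of $r$. Let $\theta_+=\sup\Theta$. If $\theta_+=\infty$, (2.23) gives $\sup r\ge T(H)$ for every such $H$, as required. If $\theta_+<\infty$, we are under (H1), and we show that $\sup r=\infty$.

Suppose not. By (2.23) with $H=F$, $K(G_\theta,F)$ stays bounded as $\theta\uparrow\theta_+$. Since $F$ has an exponential moment, $\int|x|\,dG_\theta$ stays bounded too. A subsequence then converges to a $\theta_+$-profile with finite mean. Up to symmetry, $\theta_+\overline a(t_0)=V'(+\infty)<\infty$ for some $t_0\in[0,1]$. By (2.22),

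$$h(t)\le(1-t)\big(V'(+\infty)-\theta_+\overline a(t)\big).$$

Each possible value of $t_0$ gives a contradiction.

* If $0<t_0<1$, then $h(t_0)\le0$.
* If $t_0=1$, then $h\le C(1-t)^2$, so the mean is infinite.
* If $t_0=0$, (2.22) forces $V'$ to be constant and $h(0+)=0$. But then $J$ has a finite left end, near which $g$ is bounded away from $0$.

The lower end of $\Theta$ is treated in the same way. □

## 3 Testing between two location-scale families

We turn to a problem of separate families in the sense of Cox [11]. Let $f_j=e^{-V_j}$, $j=0,1$, be log-concave densities which are positive on $\mathbb R$. Let $\mathcal F_j$ be the family of densities $\beta f_j(\beta x+\alpha)$, with $\alpha\in\mathbb R$ and $\beta>0$. We assume that $V_j$ is $C^3$ for large $|x|$, and that

$$V_j''=o(V_j'^2),\qquad V_j'''=o(|V_j'|^3)\quad(|x|\to\infty),\qquad \frac{V_j''^2}{|V_j'|^3}\ \text{ is integrable at }\pm\infty. \tag{3.1}$$

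The normal, logistic, Laplace and Gumbel laws satisfy (3.1). After taking logarithms of the data, this covers the choice between a lognormal and a Weibull model.

The smallest Chernoff information [9] between the two families is

$$C_*=\inf_{g_0\in\mathcal F_0,\ g_1\in\mathcal F_1}\ \sup_{0<s<1}\Big(-\log\int g_0^{1-s}g_1^s\Big).$$

**Theorem 3.1** *Assume (3.1) and $\mathcal F_0\ne\mathcal F_1$. Then $C_*>0$, and there are constants $c,C>0$ such that, for large $n$:*

*(i) There are coefficients $c_{n,i}$ with zero sum such that the test choosing $\mathcal F_1$ when $\sum_ic_{n,i}X_{(i)}>0$ errs with probability at most $Cn^{-1/2}e^{-nC_*}$ under every law in $\mathcal F_0\cup\mathcal F_1$.*

*(ii) For one fixed pair in $\mathcal F_0\times\mathcal F_1$, every test errs with probability at least $cn^{-1/2}e^{-nC_*}$ under one of the two laws.*

Consequently, with a bounded number of additional observations, the test in (i) does at least as well in the worst case as any test.

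**Proof:** *Step 1. The closest pair.* By invariance, we may fix $g_0=f_0$. Let

$$\psi(\alpha,\beta,s)=\int f_0(x)^{1-s}\big(\beta f_1(\beta x+\alpha)\big)^sdx.$$

This function is strictly convex in $s$ and equals $1$ at $s=0$ and $s=1$. Its minimum over $s$ is upper semicontinuous in $(\alpha,\beta)$. This minimum tends to $0$ when $(\alpha,\beta)$ leaves the compact sets, because $\psi(\alpha,\beta,\frac12)$ does. So the infimum defining $C_*$ is attained, and $C_*>0$. Changing notation, we suppose that it is attained at $(f_0,f_1)$, with optimal exponent $s\in(0,1)$.

Let $G$ have density $g=e^{C_*}f_0^{1-s}f_1^s$. Optimality in $s$ gives $\int\log(f_1/f_0)\,dG=0$. Hence $K(G,F_0)=K(G,F_1)=C_*$.

By (3.1), $\log|V_j'|=o(V_j)$, so $|V_j'|f_j^{\delta}$ is bounded for every $\delta>0$. By dominated convergence, $\psi$ has continuous partial derivatives in $(\alpha,\beta)$. The minimizing exponent is unique, so the envelope theorem shows that these derivatives vanish at the optimum. This means that

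$$\int V_1'\,dG=0,\qquad\int xV_1'\,dG=1.$$

Integration by parts gives the same two identities for $-g'/g=(1-s)V_0'+sV_1'$. So they also hold for $V_0'$. Define

$$q=V_0'-V_1',\qquad a=q\circ G^{-1}.$$

Then $\int a=0$ and $T(G)=0$. Moreover, $G$ is a $\theta_j$-profile for $f_j$, with $\theta_0=s$ and $\theta_1=s-1$.

*Step 2. Regularity.* Let $\lambda=h/\tau$, seen as a function of $x$. By (3.1) and l'Hôpital's rule, $\lambda\sim(1-s)|V_0'|+s|V_1'|=|h'|$ at $\pm\infty$. So both ends are of type (U). Also,

$$\frac{\tau^2|a'|}h=\frac{|q'|}{\lambda^2}\to0,\qquad\frac{\tau^3|a''|}h\le\frac{|q''|+|q'h'|}{\lambda^3}\to0.$$

Thus $G$ is regular for both $f_0$ and $f_1$.

The last condition in (3.1) gives $\int q'^2\lambda^{-3}dx<\infty$ at $\pm\infty$. In other words, $m$ is square integrable for $dt/\tau$ near both ends. Multiplying (2.8) and (2.9) by $z$ and integrating shows that $z$ has the same property. Hence $\int_0^1\tau b^2dt<\infty$. Now (2.7) gives

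$$d\big(t(1-t)b\big)=\big(b+t(1-t)b^2\big)dt-t(1-t)\,d\omega.$$

Integrating over $\mathcal I_n$, we obtain for the density $f_j$

$$\log D_n=\theta_j\kappa_n+O(1),\qquad\kappa_n=\int_{\mathcal I_n}t(1-t)\,\frac{da}h=O(\log n). \tag{3.2}$$

*Step 3. The test.* Let $k=\lceil n/4\rceil$, $l=\lceil3n/4\rceil$ and

$$L_n^*=nA_n+\frac{\kappa_n}2\,\frac{X_{(l)}-X_{(k)}}{Q(t_l)-Q(t_k)}.$$

The coefficients of $L_n^*$ have zero sum. Its sign is therefore invariant under changes of location and scale. So it suffices to bound the errors under $f_0$ and $f_1$.

On $B_S$ we have $L_n^*-\kappa_n/2=nA_n+O(\kappa_n/\sqrt n)$. Hence Proposition 2.6 applies to $L_n^*-\kappa_n/2$. With (3.2), it gives $E_je^{\theta_jL_n^*}\le Ce^{-nC_*}$. It also bounds the tilted density of $L_n^*$ by $C/\sqrt n$. Therefore

$$P_j(\theta_jL_n^*\ge0)\le Ce^{-nC_*}\,n^{-1/2}\int_0^\infty e^{-|\theta_j|z}\,dz,$$

where $P_j$ and $E_j$ refer to sampling from $f_j$. This proves (i).

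*Step 4. The lower bound.* Let $S_n=\sum_i\log(f_1/f_0)(X_i)$. For any test, the sum of the errors under $f_0$ and $f_1$ is at least

$$\int\min(f_0^{\otimes n},f_1^{\otimes n})=e^{-nC_*}E_G\min\big(e^{-sS_n},e^{(1-s)S_n}\big)\ge e^{-nC_*-1}P_G(|S_n|\le1).$$

Under $G$, the summands are centered and have finite variance. They are nonlattice, since $\log(f_1/f_0)$ is continuous and not constant. Stone's local limit theorem [23] gives $P_G(|S_n|\le1)\ge c/\sqrt n$, which proves (ii). □

## 4 Appendix

We first state the facts on log-concave measures used above.

**Proposition 4.1** *(Prékopa [22]; Cule and Samworth [12, Proposition 2])* *A nonconstant real affine function of a random vector with log-concave density has a log-concave density. If log-concave laws on $\mathbb R$ converge weakly to $N(0,1)$, then their densities converge uniformly and all their moments converge.*

Let $B$ be a bounded convex set which is symmetric about a point. For $R\ge1$, let $RB$ be its dilate about that point. The inequality of [21] and [19] states that every log-concave probability $\pi$ on $\mathbb R^n$ satisfies

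$$1-\pi(RB)\le(1-\pi(B))^{(R+1)/2}. \tag{4.1}$$

**Lemma 4.2** *Let $\mu$ be a measure with log-concave density, possibly of infinite mass, with $\mu(B)>0$. Then*

$$\frac1{\mu(\mathbb R^n)}\ge\frac1{\mu(RB)}-\frac2{R\,\mu(B)}.$$

**Proof:** If the mass is finite, let $\pi$ be the normalized measure. By (4.1), $1-\pi(RB)\le e^{-R\pi(B)/2}\le(1+R\pi(B)/2)^{-1}$. This is the claim. In general, we restrict $\mu$ to a large ball and let the radius tend to infinity. □

We also used two standard facts on counting processes; see Chapter II of [2].

**Change of intensity.** Multiply a bounded intensity $\nu$ by $1+\gamma$, with $\gamma$ predictable and $|\gamma|\le1/2$. The resulting law has density $\exp\big(\int\log(1+\gamma)\,dN-\int\gamma\nu\,dt\big)$ with respect to the original one.

**Rebolledo's theorem.** Consider square integrable martingales on a compact interval, starting at $0$, whose jumps are bounded by constants tending to $0$. Suppose that their brackets converge pointwise in probability to a continuous deterministic function. Then they converge in law to the continuous Gaussian martingale with that variance function.
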